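# A SHORT PROOF OF THE LIMIT THEOREMS BEHIND THE CALIBRATION OF SILVERMAN'S TEST

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and York (2001) based their calibration of Silverman's test on limit theorems for the critical bandwidth and its bootstrap version. We give a short proof of both in the original setting: the kernel is normal, modes are counted on the whole line, and the density is smooth on a compact support, where its slope vanishes only at one nondegenerate mode. The proof needs neither strong approximation nor preliminary bounds on the critical bandwidth. It combines a central limit theorem in a weighted $L^2$ space with an elementary property of functions that change sign once. The bootstrap theorem requires a correction: the published formula for the limit omits a convolution, and we prove that it gives the wrong distribution. The corrected limit is still free of unknowns. We deduce that, in the same setting, the test can be calibrated to have any asymptotic level in $(0,1)$.

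*Key words and phrases:* Bootstrap, critical bandwidth, density estimation, kernel methods, mode, variation diminishing.

## 1. Introduction

The test of Silverman (1981, 1983) rejects unimodality when too much smoothing is needed to make a kernel density estimator unimodal, with "too much" judged by a smoothed bootstrap. Hall and York (2001, Theorems 3.1 and 3.2) described the limiting behaviour of the critical bandwidth and of its bootstrap distribution, for a compactly supported density with one nondegenerate mode and nonzero slope elsewhere on its support. Their argument is given in outline. It uses the strong approximation of Komlós, Major and Tusnády (1975) and moduli of continuity of Gaussian processes. It also takes from Mammen, Marron and Fisher (1992) the order of the critical bandwidth, the localisation of the modes, and the reduction to a Gaussian problem. In the present paper we give a complete proof that uses none of these results.

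Three observations make this possible. First, the rescaled derivative of the estimator is a drift, comparable to $x$, plus noise of bounded variance. Since $(1+x^2)^{-1}$ is integrable, the noise converges in $L^2$ with that weight, for reasons involving only second moments. Second, the Cauchy–Schwarz inequality turns this one limit into control of the estimator at all relevant bandwidths and over the whole support. Third, any further smoothing of a function that changes sign once produces a simple zero, and a simple zero survives perturbation. The critical bandwidth is therefore a continuous functional of the noise. The bootstrap is handled by the same lemmas, with one extra step for resampled points that fall outside the support.

One change to the published statement is unavoidable. The bootstrap estimator is centred not at the resampling density but at its convolution with the kernel, and the difference persists in the limit. The formula of Hall and York omits this convolution, and we show that their Theorem 3.2 is false as printed. What we prove is that theorem with the convolution restored, with no added assumption and no weakening of the mode of convergence. Their conclusion that the limit involves no unknowns stands. Their numerical calibration is also unaffected, since it was obtained by simulating the test itself. We do not consider their results on alternatives or on testing in a subinterval.

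Related work includes that of Mammen (1995) on the expected number of modes, and of Hall and Ooi (2004) on its bootstrap distribution at a deterministic bandwidth. Hall, Minnotte and Zhang (2004) treated the critical bandwidth for compactly supported kernels, again by strong approximation. Cheng and Hall (1999) studied densities with a shoulder; as we recall it, their bootstrap limit does contain the second convolution.

Our tools are classical. Lemma 4.1(a) is the simplest case of the variation-diminishing property (Schoenberg (1950)), which Silverman (1981) brought to this problem. Lemma 4.3 follows the usual route to a central limit theorem in Hilbert space. Lemma 4.5 uses linear bounds for an empirical distribution function, as in Shorack and Wellner (1986, Chapter 10). The general plan resembles the continuous mapping approach of Kim and Pollard (1990) to the location of a maximum.

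Section 2 defines the test and the limit processes, and Section 3 states the results. Sections 4.1–4.5 prove the two theorems. Sections 4.6 and 4.7, which are not needed for that purpose, deal with calibration and with the published formula.

## 2. The Test and Its Limiting Form

### 2.1. The critical bandwidth

Let $K$ be the standard normal density, and write $K_h(x)=h^{-1}K(x/h)$. From a random sample $\mathcal X=\{X_1,\dots,X_n\}$ with density $f$, form
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \hat h_{\rm crit}=\inf\{h>0:\hat f_h\text{ has exactly one mode on }\mathbb R\}.$$
Let $\hat f_{\rm crit}$ be the estimator with bandwidth $\hat h_{\rm crit}$. Given $\mathcal X$, draw $X_1^*,\dots,X_n^*$ independently from $\hat f_{\rm crit}$, and let $\hat h^*_{\rm crit}$ be their critical bandwidth. Put $\hat G_n(\lambda)=P(\hat h^*_{\rm crit}/\hat h_{\rm crit}\le\lambda\mid\mathcal X)$. The calibrated test rejects unimodality when $\hat G_n(\lambda_\alpha)\ge1-\alpha$, for a suitable constant $\lambda_\alpha$.

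Call a continuous function $u$ *single-crossing* if there is no pair $x<x'$ with $u(x)>0>u(x')$. If $u$ is negative near $-\infty$ and positive near $+\infty$, this means that it changes sign exactly once. In particular, $\hat f_h$ has exactly one mode if and only if $-\hat f_h'$ is single-crossing. For a family of functions $u(r,\cdot)$, $r>0$, define
$$\rho(u)=\inf\{r>0:u(r,\cdot)\text{ is single-crossing}\}.$$

### 2.2. The limit processes

Let $W$ and $W^*$ be independent two-sided standard Wiener processes. Put
$$V(r,x)=(K_r''*W)(x)=\int K_r'(x-y)\,dW(y),$$
and define $V^*$ in the same way from $W^*$. The limits are
$$U(r,x)=x+V(r,x),\qquad R=\rho(U),\tag{2.1}$$
$$U^*(r,x)=V^*(r,x)+U\big(\sqrt{r^2+R^2},\,x\big),\qquad R^*=\rho(U^*).\tag{2.2}$$
After the reflection $W(y)\mapsto W(-y)$, the process $Z(r,s)$ of Hall and York equals $r^{-1}V(r,rs)$. Thus $R$ is their variable of the same name.

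## 3. Theoretical Results

### 3.1. Distribution of $\hat h_{\rm crit}$

We impose the following condition.

**(C)** The density $f$ vanishes outside a compact interval $[a,b]$ and is continuously differentiable on $[a,b]$. For some $t_0\in(a,b)$, the ratio $f'(t)/(t-t_0)$ extends to a continuous, strictly negative function on $[a,b]$.

The value of the ratio at $t_0$ is $f''(t_0)$, and $f$ may or may not vanish at $a$ and $b$. Hall and York assume that $f$ has two continuous derivatives on $[a,b]$, that $f'$ vanishes there only at an interior mode $t_0$ with $f(t_0)f''(t_0)\neq0$, and that $f'(a+)>0>f'(b-)$. These assumptions imply (C). Put $c=f(t_0)^{1/5}|f''(t_0)|^{-2/5}$.

**Theorem 3.1.** *Assume* (C). *Then $0<R<\infty$ almost surely, and $n^{1/5}\hat h_{\rm crit}\to cR$ in distribution.*

### 3.2. Bootstrap distribution of $\hat h^*_{\rm crit}$

**Theorem 3.2.** *Assume* (C). *The samples, one for each $n$, and the process $W$ can be constructed on a common probability space so that, almost surely, $n^{1/5}\hat h_{\rm crit}\to cR$ and*
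$$\sup_{-\infty<x<\infty}\big|P(n^{1/5}\hat h^*_{\rm crit}\le cx\mid\mathcal X)-P(R^*\le x\mid W)\big|\to0.\tag{3.1}$$
*The conditional distribution of $R^*$ is continuous and is concentrated on $(0,\infty)$.*

If the sample is given in advance, draw $W$, for each $n$, from its conditional distribution given $\mathcal X$ in this construction. Both limits then hold in probability, which is the form used by Hall and York.

The process $\hat G(\lambda)=P(R^*/R\le\lambda\mid W)$ does not involve $f$. Calibration requires in addition that the distribution of $\hat G(\lambda)$ have no atom at $1-\alpha$. Hall and York assert this without proof, and we supply one.

**Corollary 3.1.** *Assume* (C). *In the construction of Theorem 3.2, $\sup_\lambda|\hat G_n(\lambda)-\hat G(\lambda)|\to0$ almost surely. For each $\alpha\in(0,1)$ there is a constant $\lambda_\alpha>0$, not depending on $f$, such that $P\{\hat G_n(\lambda_\alpha)\ge1-\alpha\}\to\alpha$.*

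### 3.3. Comparison with the published formula

Let $RS$ be the point at which $U(R,\cdot)$ changes sign. In the variable $x=rs$, the process $r\zeta^*(r,s)$ of Hall and York is
$$\tilde U(r,x)=V^*(r,x)+U(R,\,RS+x),$$
and their Theorem 3.2 has $\tilde R=\rho(\tilde U)$ in place of $R^*$. The shift by $RS$ is immaterial, because $V^*$ is stationary in $x$. The real difference from (2.2) is that $U(R,\cdot)$ appears instead of $K_r*U(R,\cdot)=U(\sqrt{r^2+R^2},\cdot)$.

**Proposition 3.1.** *We have $E\exp\{\gamma(R^*)^3\}<\infty$ for some $\gamma>0$, whereas $E\exp(\gamma\tilde R^3)=\infty$ for every $\gamma>0$. Consequently, under* (C), *no construction of $W$ makes* (3.1) *hold in probability with $\tilde R$ in place of $R^*$.*

## 4. Technical Arguments

Apart from textbook facts about weak convergence, the proofs of the two theorems use one outside result, Bulinskaya's lemma (Azaïs and Wschebor (2009, Proposition 6.11)). We need it in the following form. *A Gaussian field from an open subset of $\mathbb R^m$ to $\mathbb R^{m+1}$, with $C^1$ paths and with a continuous, nonsingular covariance matrix, almost surely has no zero.*

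Primes denote derivatives in $x$, and $C$ denotes a constant that may change from line to line.

### 4.1. Sign changes

Call a $C^1$ function *strictly single-crossing* if its derivative is positive at each of its zeros. Such a function is single-crossing.

Let $J_n$ be intervals whose endpoints tend to, or equal, $\pm\infty$. Say that $u_n\to u$ *regularly on $J_n$* if $(u_n,u_n')\to(u,u')$ locally uniformly and, for some $\delta,M>0$ and all large $n$,
$$u_n(x)/x\ge\delta\quad\text{whenever }x\in J_n\text{ and }|x|\ge M.$$

**Lemma 4.1.** (a) *If $u$ is single-crossing, takes both signs and is $O(1+|x|)$, then $K_t*u$ is strictly single-crossing for every $t>0$.*

(b) *Let $u_n\to u$ regularly on $J_n$. If $u$ is not single-crossing then, for large $n$, neither is $u_n$. If $u$ is strictly single-crossing then, for large $n$, so is the restriction of $u_n$ to $J_n$.*

**Proof.** (a) After a translation, $yu(y)\ge0$ for all $y$. Then
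$$\frac{d}{dx}\,\frac{(K_t*u)(x)}{K_t(x)}=t^{-2}\int yu(y)\,e^{(2xy-y^2)/(2t^2)}\,dy>0.$$
At a zero of $K_t*u$ the left side equals $(K_t*u)'/K_t$.

(b) The inequalities $u(x)>0>u(x')$ pass to $u_n$, which proves the first claim. If the second failed then, along a subsequence, $u_n$ would have a zero $x_n\in[-M,M]$ with $u_n'(x_n)\le0$. A limit point of $x_n$ would be a zero of $u$ with $u'\le0$. ∎

Every family in Sections 4.3–4.5 satisfies $u(\sqrt{r^2+t^2},\cdot)=K_t*u(r,\cdot)$. Part (a) therefore shows that
$$u(r,\cdot)\text{ is not single-crossing for }r<\rho(u),\text{ and is strictly single-crossing for }r>\rho(u).\tag{4.1}$$

### 4.2. The noise

Let $H$ be the separable Hilbert space with norm $\|\eta\|^2=\int\eta(x)^2(1+x^2)^{-1}dx$. For $\eta\in H$ put $T_r\eta=(K_r'+K_r'')*\eta$. By dominated convergence, $T_r\eta(x)$ is smooth in $(r,x)$. The Cauchy–Schwarz inequality gives
$$|K_r^{(j)}*\eta(x)|^2\le\|\eta\|^2\,r^{-2j-1}\int K^{(j)}(v)^2\{1+(x-rv)^2\}\,dv.$$
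Hence, for $r\ge r_0>0$ and with $C=C(j,r_0)$,
$$|K_r^{(j)}*\eta(x)|\le C\|\eta\|\,r^{-j-1/2}(r+|x|),\qquad|(T_r\eta)^{(j)}(x)|\le C\|\eta\|\,r^{-j-3/2}(r+|x|).\tag{4.2}$$

**Lemma 4.2.** *If $u_n\to u$ regularly on $J_n$, $\eta_n\to\eta$ in $H$ and $r_n\to r>0$, then $u_n+T_{r_n}\eta_n\to u+T_r\eta$ regularly on $J_n$. Moreover, $T_r\eta(x)=o(|x|)$ as $|x|\to\infty$.*

**Proof.** Local uniform convergence of the functions and their derivatives follows from (4.2) and the smoothness of $T_r\eta$. Given $\epsilon>0$, choose a compactly supported $\eta_0$ with $\|\eta-\eta_0\|<\epsilon$. The functions $T_{r_n}\eta_0$ are uniformly bounded. Applying (4.2) to $\eta_n-\eta_0$ gives, for large $n$ and all $x$,
$$|T_{r_n}\eta_n(x)|\le C_\epsilon+C\epsilon(1+|x|),$$
where $C$ does not depend on $\epsilon$. Both claims follow on taking $\epsilon$ small. ∎

To represent white noise by an element of $H$, let $k(x)=e^{-x}I(x\ge0)$ and
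$$\xi(x)=W(x)-(k*W)(x)=\int k(x-y)\,dW(y).$$
This is an Ornstein–Uhlenbeck process with variance $\frac12$, so $E\|\xi\|^2<\infty$. It determines $W$, through $W(x)=\xi(x)-\xi(0)+\int_0^x\xi$. Integration by parts shows that
$$(K_r^{(j)}+K_r^{(j+1)})*k=K_r^{(j)},\tag{4.3}$$
and so $T_r\xi=V(r,\cdot)$. Define $\xi^*$ in the same way from $W^*$.

**Lemma 4.3.** *For each $n$ let $Y_1,\dots,Y_n$ be independent with density $p_n$, and let $\beta=\beta_n\to0$. Suppose that the functions $q_n=n\beta^2p_n$ are uniformly bounded and converge pointwise to 1. Then*
$$\xi_n(x)=\beta\sum_{i=1}^n\{k(x-Y_i)-Ek(x-Y_i)\}\tag{4.4}$$
*converges to $\xi$ in distribution in $H$.*

**Proof.** For $g\in H$ put $\tilde g(y)=\int k(x-y)g(x)(1+x^2)^{-1}dx$. This function is bounded and integrable, because $g(x)/(1+x^2)$ is integrable. We have
$$\langle\xi,g\rangle=\int\tilde g\,dW,\qquad\langle\xi_n,g\rangle=\beta\sum_i\{\tilde g(Y_i)-E\tilde g(Y_i)\}.$$
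The summands are uniformly $O(|\beta|)$, and $n\beta^2=\int q_n\to\infty$ by Fatou's lemma. Therefore
$$E\langle\xi_n,g\rangle^2=\int\tilde g^2q_n-(n\beta^2)^{-1}\Big(\int\tilde gq_n\Big)^2\to\int\tilde g^2,$$
and Lindeberg's theorem gives $\langle\xi_n,g\rangle\to\langle\xi,g\rangle$ in distribution. By linearity in $g$, all finite-dimensional projections converge.

The last display also shows that $E\langle\xi_n,g\rangle^2\le CE\langle\xi,g\rangle^2$, where $C=\sup_{n,y}q_n(y)$. So, for an orthonormal basis $g_1,g_2,\dots$,
$$\sup_nE\sum_{j>m}\langle\xi_n,g_j\rangle^2\le C\,E\sum_{j>m}\langle\xi,g_j\rangle^2\to0\quad\text{as }m\to\infty.$$
The projections thus approximate $\xi_n$ uniformly in $n$, and the lemma follows (Billingsley (1999, Theorem 3.2)). ∎

### 4.3. The limit variables

Fix $\eta\in H$ and $\sigma>0$, and let
$$u(r,x)=x+T_r\xi^*(x)+T_{\sqrt{r^2+\sigma^2}}\,\eta(x).$$
When $\eta=0$ this has the distribution of $U$. When $(\eta,\sigma)=(\xi,R)$ it is $U^*$, conditional on $W$. The next lemma therefore applies to both $R$ and $R^*$.

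**Lemma 4.4.** *Put $\rho=\rho(u)$. Then*

(a) *$\rho^3\le C(1+\|\xi^*\|+\|\eta\|)^2$, where $C$ is an absolute constant;*

(b) *$\rho>0$ almost surely;*

(c) *if $\rho>0$, then $u(\rho,\cdot)$ is single-crossing and has a zero at which its derivative vanishes;*

(d) *$\rho$ has a continuous distribution.*

**Proof.** (a) For $r\ge1$, (4.2) gives $|u-x|\le A(r+|x|)$ and $|u'-1|\le A(r+|x|)/r$, where $A=C(\|\xi^*\|+\|\eta\|)r^{-3/2}$. If $A<\frac12$, then $u(r,\cdot)$ has no zero in $|x|\ge r$ and has positive derivative in $|x|\le r$. Hence $\rho\le r$.

(b) As $r\to0$, the centred normal variables $V^*(r,1),\dots,V^*(r,m)$ have variances tending to infinity and correlations tending to zero. The other terms of $u(r,1),\dots,u(r,m)$ remain bounded. So each of the $2^m$ sign patterns has limiting probability $2^{-m}$. Only $m+1$ patterns are possible for a single-crossing function. By (4.1), $P(\rho=0)\le(m+1)2^{-m}$ for every $m$.

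(c) By Lemma 4.2, $u(r_n,\cdot)\to u(\rho,\cdot)$ regularly on $\mathbb R$ whenever $r_n\to\rho$. Apply (4.1) and Lemma 4.1(b). Taking $r_n\downarrow\rho$ shows that $u(\rho,\cdot)$ is single-crossing, and taking $r_n\uparrow\rho$ shows that it is not strictly so. It therefore has a zero with $u'\le0$, and $u'<0$ is impossible at a zero of a single-crossing function.

(d) Fix $r>0$. Since $K_r'$ and $K_r''$ are linearly independent, Bulinskaya's lemma applies to $x\mapsto(u(r,x),u'(r,x))$. By (c), $P(\rho=r)=0$. ∎

### 4.4. Proof of Theorem 3.1

Put $\ell=cn^{-1/5}$ and $Y_i=(X_i-t_0)/\ell$, and let $[a_n,b_n]$ be the image of $[a,b]$ under the same rescaling. With $\beta=\ell^2f''(t_0)/f(t_0)<0$, define
$$U_n(r,x)=\frac{\hat f'_{r\ell}(t_0+\ell x)}{\ell f''(t_0)}=\beta\sum_{i=1}^nK_r'(x-Y_i).$$
Then $R_n=\hat h_{\rm crit}/\ell$ equals $\rho(U_n)$. By (4.3),
$$U_n(r,\cdot)=\mu_n(r,\cdot)+T_r\xi_n,$$
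where $\mu_n=EU_n$ and $\xi_n$ is given by (4.4).

*The noise.* Lemma 4.3 applies, since $q_n(y)=f(t_0+\ell y)/f(t_0)$. By Skorokhod's representation theorem we may assume that $\xi_n\to\xi$ in $H$ almost surely. This also constructs the samples and $W$, because the $Y_i$ are the jump points of $\xi_n$ and $W$ is a function of $\xi$. From now on, fix an outcome for which $\xi_n\to\xi$ and $0<R<\infty$. By Lemma 4.4, almost every outcome qualifies.

*The drift.* Put $d_n(y)=f'(t_0+\ell y)/\{\ell f''(t_0)\}$. By (C), $d_n(y)\to y$, and $\kappa^{-1}\le d_n(y)/y\le\kappa$ on $[a_n,b_n]$ for some constant $\kappa$. Integration by parts gives
$$\mu_n(r,x)=\int_{a_n}^{b_n}K_r(x-y)\,d_n(y)\,dy+\frac{f(b)K_r(x-b_n)-f(a)K_r(x-a_n)}{\ell^2|f''(t_0)|}.$$
Let $r_n\to r>0$. Since $|a_n|$ and $b_n$ are of order $\ell^{-1}$, the last term and its derivative tend to zero locally uniformly. By dominated convergence, $\mu_n(r_n,x)\to x$ and $\mu_n'(r_n,x)\to1$ locally uniformly.

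Next fix $L\ge0$, and suppose that $L+1\le x\le b_n+L$. From the part $y\ge0$ of the integral, keep only the interval $[x-L-1,x-L]$. On the part $y<0$, use $|d_n(y)|\le\kappa(x-y)$. The term in $f(b)$ is nonnegative, and the term in $f(a)$ is $o(1)$ uniformly in $x\geq 0$. Hence
$$\mu_n(r_n,x)\ge\kappa^{-1}K_{r_n}(L+1)\,(x-L-1)-\kappa r_n-o(1).$$
The symmetric bound holds for negative $x$. So $\mu_n(r_n,\cdot)$ converges to the identity regularly on $J_n(L)=[a_n-L,b_n+L]$, and Lemma 4.2 yields
$$U_n(r_n,\cdot)\to U(r,\cdot)\ \text{ regularly on }J_n(L),\quad\text{whenever }r_n\to r>0\text{ and }L\ge0.\tag{4.5}$$

*Conclusion.* Apply (4.1), (4.5) and Lemma 4.1(b), with $r_n=r$. If $r<R$ then, for large $n$, $U_n(r,\cdot)$ is not single-crossing, so $R_n\ge r$. If $r>R$ then, for large $n$, it is single-crossing on $[a_n,b_n]$. Outside that interval each of its summands has the sign of $x$, so it is single-crossing on $\mathbb R$, and $R_n\le r$. Thus $R_n\to R$. ∎

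### 4.5. Proof of Theorem 3.2

Keep the outcome fixed as above, and write $P^*$ for probability with respect to the resampling and $W^*$. The variables $Y_i^*=(X_i^*-t_0)/\ell$ have density $n^{-1}\sum_jK_{R_n}(\cdot-Y_j)$. Define $U_n^*$, $\xi_n^*$, $q_n^*$ and $R_n^*=\hat h^*_{\rm crit}/\ell$ from them as before. The conditional mean of $U_n^*(r,\cdot)$ is $K_r*U_n(R_n,\cdot)$, so we have the exact identity
$$U_n^*(r,\cdot)=U_n\big(\sqrt{r^2+R_n^2},\,\cdot\big)+T_r\xi_n^*.\tag{4.6}$$
The first term on the right is the source of the correction in (2.2).

The only new difficulty is that the $Y_i^*$ need not lie in $[a_n,b_n]$.

**Lemma 4.5.** *Given $r,\sigma,\epsilon>0$, there exists $L$ such that, for every $n$ with $0<R_n\le\sigma$,*
$$P^*\{xU_n^*(r,x)>0\text{ for all }x\notin J_n(L)\}\ge1-\epsilon.$$

**Proof.** By symmetry it suffices to treat the right tail. Put $\bar F(y)=P^*(Y_1^*\ge y)$ and $N(y)=\#\{i:Y_i^*\ge y\}$. For $z,t\ge0$ we have $\int_{z+t}^\infty K\le e^{-zt}\int_z^\infty K$. Applying this to each normal component of $\bar F$ gives
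$$\bar F(y+1)\le e^{-(y-b_n)/\sigma^2}\bar F(y),\qquad y\ge b_n.$$

Represent the order statistics of the uniform variables $\bar F(Y_i^*)$ as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_1,\Gamma_2,\dots$ are partial sums of independent standard exponential variables. By the strong law, $\Lambda=\sup_{j\ge1}\max(\Gamma_j/j,\,j/\Gamma_j)$ is finite. Its distribution depends neither on $n$ nor on the data. If $N(y)=j\ge1$, then $\Gamma_j\le\Gamma_{n+1}\bar F(y)\le\Gamma_{j+1}$, so
$$N(y)/\Lambda\le\Gamma_{n+1}\bar F(y)\le2\Lambda N(y).$$
Combining the last two displays,
$$N(y+1)\le2\Lambda^2e^{-(y-b_n)/\sigma^2}N(y),\qquad y\ge b_n;$$
this is trivial when $N(y+1)=0$. Given $Q>1$, we can therefore choose $L$ so that, with probability at least $1-\epsilon/2$, $N(x-2)\ge QN(x-1)$ for all $x\ge b_n+L$.

Now $U_n^*(r,x)$ is a positive multiple of $\sum_i\psi(x-Y_i^*)$, where $\psi(v)=vK_r(v)$. If $N(x)=0$, every term is positive. Otherwise, on the event just described,
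$$\sum_i\psi(x-Y_i^*)\ge\{N(x-2)-N(x-1)\}\min_{[1,2]}\psi-N(x)\max\psi\ge\Big\{(Q-1)\min_{[1,2]}\psi-\max\psi\Big\}N(x).$$
This is positive if $Q$ is large enough, depending only on $r$. ∎

We now check the conditions of Lemma 4.3 for the resample. By (4.3),
$$q_n^*=\beta^2\sum_jK_{R_n}(\cdot-Y_j)=K_{R_n}*q_n+\beta\,(K_{R_n}+K_{R_n}')*\xi_n.$$
The first term on the right is at most 1 and tends to 1 pointwise. By (4.2), the second is $O\{\ell^2(1+|y|)\}$, which is $O(\ell)$ uniformly on $[a_n,b_n]$. Since $q_n^*$ attains its maximum in $[a_n,b_n]$, Lemma 4.3 applies. A second use of Skorokhod's theorem lets us assume that $\xi_n^*\to\xi^*$ in $H$, $P^*$-almost surely.

Fix $r>0$. By (4.5), (4.6), Lemma 4.2 and the fact that $R_n\to R$, we have $U_n^*(r,\cdot)\to U^*(r,\cdot)$ regularly on $J_n(L)$, for every $L$. Apply (4.1) and Lemma 4.1(b) once more. If $r<R^*$, then $R_n^*\ge r$ for large $n$. If $r>R^*$ then, for large $n$, $U_n^*(r,\cdot)$ is single-crossing on $J_n(L)$, and so $R_n^*\le r$ on the event in Lemma 4.5. As $\epsilon$ in that lemma is arbitrary,
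$$\limsup_nP^*(R_n^*<r)\le P^*(R^*\le r),\qquad\liminf_nP^*(R_n^*\le r)\ge P^*(R^*<r).$$
Hence $R_n^*\to R^*$ in $P^*$-distribution. By Lemma 4.4 the limit distribution is continuous and concentrated on $(0,\infty)$. The distribution functions therefore converge uniformly, which is (3.1). ∎

### 4.6. Proof of Corollary 3.1

We use the Cameron–Martin formula (see Bogachev (1998)). It states that, for $\phi\in L^2(\mathbb R)$, adding $\phi(y)\,dy$ to $dW^*(y)$ multiplies the law of $W^*$ by the density $\exp(\int\phi\,dW^*-\frac12\int\phi^2)$.

The first claim follows from Theorem 3.2, since $\hat G_n(\lambda)=P^*(R_n^*\le\lambda R_n)$ and $R_n\to R>0$. For the second, it suffices to show that
$$P\{\hat G(\lambda)=p\}=0\qquad\text{for all }\lambda>0\text{ and }0<p<1.\tag{4.7}$$
Indeed, $P\{\hat G(\lambda)\ge1-\alpha\}$ is then the limit of $P\{\hat G_n(\lambda)\ge1-\alpha\}$. It is also continuous in $\lambda$, with limits 0 and 1 at $0$ and $\infty$, so it takes the value $\alpha$.

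Project white noise onto the span of $K,K',K''$, writing $dW=dW_0+\sum_{j=0}^2z_jK^{(j)}(y)\,dy$. The vector $z$ is nondegenerate normal and independent of $W_0$. Fix $W_0$. With $s=\sqrt{1+r^2}$, the function $U(r,\cdot)$ is then a fixed smooth function plus $\sum_jz_jK_s^{(j+1)}$. By (4.1) and Lemma 4.4(c), $\hat G(\lambda)=\Psi(R,z)$, where
$$\Psi(r,z)=P^*\big\{V^*(\lambda r,\cdot)+U\big(r\sqrt{1+\lambda^2},\cdot\big)\text{ is single-crossing}\big\}.$$

Since $K'K'''-(K'')^2=-(1+x^2)K^2$ never vanishes, the equations $U(r,x)=U'(r,x)=0$ can be solved for $(z_0,z_1)$ in terms of $r$, $x$ and $t=z_2$. Write the solution as $z=\theta(r,x,t)$. The map $\theta$ is smooth, and affine in $t$. By Lemma 4.4(c), almost every $z$ with $\hat G(\lambda)=p$ lies in $\theta(D)$, where
$$D=\{(r,x,t):\Psi(r,\theta(r,x,t))=p\}.$$
Smooth maps between open subsets of $\mathbb R^3$ take null sets to null sets. By Fubini's theorem, it is therefore enough to show that $D$ has a countable section for each $(r,x)$.

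For fixed $(r,x)$, varying $t$ adds $tK_{\lambda r}'*\phi$ to the function in the definition of $\Psi$, where $\phi$ is a nonzero linear combination of $K_s,K_s',K_s''$. This is the same as adding $t\phi(y)\,dy$ to $dW^*$. By the Cameron–Martin formula, $\Psi$ is real-analytic in $t$. The function $K'_{\lambda r}*\phi$ is nonzero and integrates to zero, so it takes both signs. Hence $\Psi\to0$ either as $t\to\infty$ or as $t\to-\infty$. Thus $\Psi$ is not identically $p$, and it equals $p$ for at most countably many $t$. This proves (4.7). ∎

### 4.7. Proof of Proposition 3.1

We use two further facts about a centred Gaussian element $\xi$ of $H$ (Bogachev (1998)). First, $E\exp(\gamma\|\xi\|^2)<\infty$ for some $\gamma>0$, by Fernique's theorem. Second, $P(\|\xi\|\le\epsilon)>0$ for every $\epsilon>0$. The first fact and Lemma 4.4(a) give the claim about $R^*$.

For $\tilde R$, fix $W$ and put $g(x)=U(R,RS+x)$. By Lemma 4.4(c), $g(x_1)=g'(x_1)=0$ for some $x_1$. Bulinskaya's lemma, applied to $(r,x)\mapsto(U,U',U'')$, shows that $g''(x_1)\ne0$ for almost every $W$. Replacing $g(x)$ and $V^*(r,x)$ by $-g(-x)$ and $-V^*(r,-x)$ if necessary, we may suppose that $g''(x_1)>0$. Then $g(x_0)>0$ for some $x_0<x_1$.

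Let $0<\delta<g(x_0)/2$. Choose $r_0>0$ so that $|K_t*g-g|<\delta/4$ at $x_0$ and $x_1$, for all $t\le r_0$. For $\tau\ge\max(r_0,|x_0|,|x_1|)$, consider the event
$$-7\delta/4\le V^*(r,x_j)\le-\delta/4\qquad\text{for }j=0,1\text{ and }r_0\le r\le\tau.\tag{4.8}$$
On this event, $\tilde U(r,\cdot)=g+V^*(r,\cdot)$ is positive at $x_0$ and negative at $x_1$, for $r_0\le r\le\tau$. For $r<r_0$ the same is true of $K_t*\tilde U(r,\cdot)=K_t*g+V^*(r_0,\cdot)$, where $t^2=r_0^2-r^2$. By Lemma 4.1(a), $\tilde U(r,\cdot)$ is not single-crossing in either case. So (4.8) implies $\tilde R\ge\tau$.

To bound the probability of (4.8), let $B$ be the event that $|V^*(r,x_j)|\le\delta/4$ for $j=0,1$ and all $r\ge r_0$. It is symmetric under $W^*\mapsto-W^*$ and does not depend on $\tau$. By (4.2) it contains an event $\{\|\xi^*\|\le\epsilon\}$, so $P^*(B)>0$.

Put $\phi(y)=-\delta yI(|y|\le6\tau)$, so that $\int\phi^2=144\delta^2\tau^3$. Since $\int K_r'(x-y)\,y\,dy=1$, we have, for $|x|\le\tau$ and $r\le\tau$,
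$$|K_r'*\phi(x)+\delta|\le\delta\int_{|y|>6\tau}|yK_r'(x-y)|\,dy\le2\delta\int_{|v|>3}v^2K(v)\,dv\le\delta/2.$$
Hence (4.8) holds whenever $dW^*-\phi(y)\,dy$ belongs to $B$. The Cameron–Martin formula and the symmetry of $B$ give
$$P^*(\tilde R\ge\tau)\ge e^{-\int\phi^2/2}\,E^*\Big\{I_B\cosh\int\phi\,dW^*\Big\}\ge P^*(B)\,e^{-72\delta^2\tau^3}.$$
Taking $72\delta^2<\gamma$ and letting $\tau\to\infty$ shows that $E\{\exp(\gamma\tilde R^3)\mid W\}=\infty$ almost surely.

Finally, suppose that (3.1) held in probability with $\tilde R$ in place of $R^*$. Taking expectations, $P(n^{1/5}\hat h^*_{\rm crit}\le cx)$ would converge to $P(\tilde R\le x)$ for every $x$. By Theorem 3.2 it converges to $P(R^*\le x)$, and we have just shown that these distributions differ. ∎
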